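# A note on the coverage of Gaffke's interval for sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaffke's statistic is a p-value for the mean of independent nonnegative observations. Mathis [2026] and Rodríguez [2026] showed that it is not a p-value under sampling without replacement. We ask how much coverage is actually lost. For the two-sided interval at confidence 95% or higher, none is: the unmodified interval is valid for every population in $[0,1]$ and every sample size. The one-sided bound becomes valid at every level once it is kept at least one standard error away from the sample mean, and the constant one is optimal. Without this repair, its worst-case error at nominal level $\alpha$ is $\alpha+\alpha^2/2+O(\alpha^3)$.

## 1 Introduction

For $\mathbf x\in[0,\infty)^n$ and $(D_0,\dots,D_n)\sim\mathrm{Dirichlet}(1,\dots,1)$, Gaffke [3] proposed the statistic

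$$K_n(\mathbf x)=\mathsf P_{\mathbf D}\Big(\sum_{i=1}^n x_iD_i\le 1\Big).$$

His conjecture about it was recently proved.

**Theorem 1.1** (Vlassis and Thomas [15])**.** *If $X_1,\dots,X_n$ are independent and nonnegative with means at most one, then $\mathsf P(K_n(\mathbf X)\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

Inverting this test gives an interval for a bounded mean. It has the Clopper–Pearson endpoints on binary data, and for i.i.d. data its limiting width is that of the central limit theorem [12].

Samples in surveys and audits are usually drawn without replacement. Chernoff bounds carry over to that setting by Hoeffding's convex comparison [5], but the comparison does not apply to Gaffke's test. In fact, Mathis [9] showed that Theorem 1.1 fails there, whereas the more conservative symmetric polynomial (SymPol) test of Ming et al. [11] remains valid. Rodríguez [13] also found the failure, and restored validity by widening the interval by about $n/N$, where $N$ is the population size.

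These counterexamples concern a single endpoint, and they give no upper bound on the error. This suggests two questions. *First, how much coverage can an endpoint lose? Second, can the other endpoint make up the loss?*

**Theorem 1.2** (Coverage without replacement; *informal*)**.** *Sample $n$ of $N$ fixed numbers in $[0,1]$ without replacement.*

1. *Gaffke's equal-tailed interval is valid at every confidence level of at least 95%.*
2. *At every level, the smaller of Gaffke's lower bound and "sample mean minus one standard error" is a valid lower bound.*
3. *The worst-case error of Gaffke's lower bound alone, at nominal level $\alpha$, is $\alpha+\alpha^2/2+O(\alpha^3)$.*

None of these statements restricts $n/N$. The first rests on an imbalance between the two tails. An endpoint may exceed its nominal error by a relative amount of about $n/(2N)$. But if the mean is at most $1/2$, no observation lies far enough below the mean to cause an error at the upper endpoint by itself. Sampling without replacement makes that endpoint conservative, by more than the lower endpoint can lose.

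Section 2 gives the setting and earlier work, and Section 3 states the results. Sections 4–6 contain the proofs, which do not use Theorem 1.1.

## 2 Sampling without replacement

Fix a population $x_1,\dots,x_N\ge0$ with mean $m$, and let $\mathbf X=(X_1,\dots,X_n)$ be a uniform sample without replacement. Write $\bar X$ for the sample mean and $\hat\sigma^2=\sum_i(X_i-\bar X)^2/(n-1)$. Gaffke's lower bound is

$$L_\alpha(\mathbf x)=\inf\Big\{t:\mathsf P_{\mathbf D}\Big(\sum_i x_iD_i\le t\Big)\ge\alpha\Big\}.$$

For $m>0$, we have $m<L_\alpha(\mathbf X)$ exactly when $K_n(\mathbf X/m)<\alpha$. For populations in $[0,1]$, Gaffke's interval of nominal coverage $1-2\alpha$ is

$$G_\alpha(\mathbf X)=[\,L_\alpha(\mathbf X),\ 1-L_\alpha(\mathbf 1-\mathbf X)\,].$$

### 2.1 Existing results

For binary populations the picture is classical. A hypergeometric variable is a sum of independent Bernoulli variables [14], so Hoeffding's comparison with the binomial law [4] applies. Agnew [1] repaired the Clopper–Pearson lower bound for such sums by capping it at $\bar X-1/n$. Mattner and Tasto [10] found the optimal repair and the worst-case error of the unrepaired bound. They also proved that the two-sided interval needs no repair at confidence $1/2$ or higher. Our theorems are analogues of these results for arbitrary populations, where the test no longer depends on a single count.

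For arbitrary populations, the best previous guarantee we know for Gaffke's construction is that of Rodríguez [13]. He proves validity of

$$[\,cL_\alpha(\mathbf X),\ 1-cL_\alpha(\mathbf 1-\mathbf X)\,],\qquad c=1-\frac{n-1}{N}.\tag{1}$$

This is longer than $G_\alpha$ by $(1-|G_\alpha|)(n-1)/N$, which dominates the usual $n^{-1/2}$ width once $n\gg N^{2/3}$.

Other intervals are designed specifically for finite populations. They include the SymPol-WoR interval [9] and the Gaussian-efficient betting interval [8]. Both use $N$ to gain precision, and both depend on the order of the observations.

## 3 Gaffke's interval under a without-replacement model

### 3.1 Validity of the two-sided interval

**Theorem 3.1.** *For every population in $[0,1]$, every $1\le n\le N$ and every $0<\alpha\le1/40$,*

$$\mathsf P\big(m\in G_\alpha(\mathbf X)\big)\ge1-2\alpha.$$

At these levels the factor $c$ in (1) can therefore be dropped. Gaffke's p-value is pointwise no larger than the SymPol p-value [12], so $G_\alpha$ also lies inside the closure of the naïve SymPol interval validated in [9]. It uses neither $N$ nor the order of the data.

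### 3.2 Repairing the one-sided bound

**Theorem 3.2.** *For every nonnegative population, every $2\le n\le N$ and every $\alpha\in(0,1)$,*

$$\mathsf P\Big(m<\min\Big\{L_\alpha(\mathbf X),\ \bar X-\frac{\hat\sigma}{\sqrt n}\Big\}\Big)\le\alpha.$$

*The statement becomes false if $\hat\sigma$ is multiplied by any constant $c<1$.*

Equivalently, Gaffke's test is valid if it rejects only when Student's statistic exceeds one. In the Gaussian regime $L_\alpha\approx\bar X-z_{1-\alpha}\hat\sigma/\sqrt n$ [12], so at conventional levels the repair is then inactive.

### 3.3 The error of the unrepaired bound

Let $\Psi(\alpha)$ be the supremum of $\mathsf P(m<L_\alpha(\mathbf X))$ over all $n\le N$ and all nonnegative populations.

**Theorem 3.3.** *For $0<\alpha\le1/20$,*

$$-\log(1-\alpha)\le\Psi(\alpha)\le\frac{\alpha}{1-2\alpha+2\alpha^2}.$$

*As $\alpha\to0$, $\Psi(\alpha)=\alpha+\alpha^2/2+O(\alpha^3)$.*

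For example, a nominal error of 5% has a worst case between 5.12% and 5.53%.

*Proof of the lower bound, and of sharpness in Theorem 3.2.* We use the population $(0,\dots,0,1)$, as in [10, 13]. With probability $n/N$ the sample contains the one, and then

$$K_n(\mathbf X/m)=1-(1-1/N)^n,\qquad \bar X=\hat\sigma/\sqrt n=1/n.$$

Take the largest $n$ for which this value of $K_n$ is below $\alpha$. Then $n/N\to-\log(1-\alpha)$ as $N\to\infty$. For sharpness, take $n=2$, $N>2/(1-c)$, and $\alpha$ strictly between $1-(1-1/N)^2$ and $2/N$. □

## 4 A certificate for Gaffke's test

We will bound the indicator of rejection by a constant plus a function of mean zero, built from leave-one-out samples. Zhu and Duchi [16] developed this kind of dual certificate for observations whose conditional means, given all the others, obey the null. Sampling without replacement violates that condition. We therefore need a certificate with additional properties, which we construct here and modify in Section 5. The sign-counting arguments are standard in the theory of Chebyshev systems [6].

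**Notation.** The case $m=0$ is trivial, so put $y_j=x_j/m-1$. These numbers are at least $-1$ and sum to zero.

Our error events are defined by strict inequalities between continuous functions. Their probabilities are therefore lower semicontinuous in $(y_j)$. We may thus assume that the $y_j$ are distinct, nonzero and greater than $-1$. The perturbation can also preserve a constraint $\max_jy_j\le1$.

We identify a sample with its set $S$ of $y$-values, and write

$$s(S)=\sum_{y\in S}y,\quad V(S)=\sum_{y\in S}y^2,\quad \Pi_S(z)=\prod_{y\in S}(1+zy),\quad W(S)=\int_0^1\Pi_S(z)\,dz.$$

With independent standard exponential variables $Z_0$ and $Z_y$, Gaffke's statistic is

$$K(S)=\mathsf P(T_S\le0),\qquad T_S=\sum_{y\in S}yZ_y-Z_0.$$

Let $b_1>\dots>b_k$ be the positive elements of $S$. Put $\xi_0=0$, $\xi_i=-1/b_i$ and $I_l=(\xi_{l+1},\xi_l)$. The sign of $\Pi_S$ on $I_l$ is $(-1)^l$. When $k\ge1$, let $U(S)=\int_{I_0}\Pi_S$. We will often use

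$$\sum_{y\in S}y\,\Pi_{S\setminus y}=\Pi_S',\qquad \sum_{y\in S}\Pi_{S\setminus y}=|S|\,\Pi_S-z\Pi_S'.\tag{2}$$

**Proposition 4.1.** *For each $\alpha\in(0,1)$ there is a function $h$ on finite sets, with $0\le h\le\alpha W$, that has the following properties.*

*(i) The ratio $h/W$ does not increase when a positive element is added, or when a negative element is deleted or replaced by a larger negative one.*

*(ii) If $|S|=n$ and $K(S)\le\alpha$, then $\alpha W(S)\ge(1-\alpha)U(S)$, and*

$$\sum_{y\in S}y\,h(S\setminus y)\ge1-\alpha,\qquad \sum_{y\in S}h(S\setminus y)\ge(1-\alpha)(n+1)U(S).$$

**Step 1: Defining $h$.** Suppose $k\ge1$. A *weight* for $S$, of level $\alpha$, is a step function $\tau$ such that

- $\tau=\alpha$ on $(0,1)$ and $\tau=\alpha-1$ on $I_0$;
- $\tau$ is constant on each $I_l$ and zero outside $(\xi_k,1)$;
- $\tau\Pi_S\le0$ on the negative axis.

It has *depth* $j$ if it vanishes to the left of $\xi_j$. Write

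$$\langle\tau,p\rangle=\int\tau p,\qquad c_\tau(p)=-\int_{-\infty}^0\tau p=\alpha\int_0^1p-\langle\tau,p\rangle.$$

Call $\tau$ *feasible* if $\langle\tau,\Pi_{S\setminus b_i}\rangle\ge0$ for all $i\le k$. Define $h(S)$ as the infimum of $c_\tau(\Pi_S)$ over feasible weights. If there are none, including when $k=0$, put $h(S)=\alpha W(S)$.

**Lemma 4.1.** *If a weight $\tau$ of any level has depth $j$ and $\langle\tau,\Pi_{S\setminus b_j}\rangle\ge0$, then $\langle\tau,\Pi_S/(1+zy)\rangle\ge0$ for every $y\in(-1,b_j]$.*

*Proof.* The function $\tau\Pi_{S\setminus b_j}$ is nonnegative on $(0,1)$ and nonpositive on $(\xi_j,0)$. The factor $(1+zb_j)/(1+zy)$ is at least one on the first interval and lies in $[0,1]$ on the second. □

Taking $j=k$ and $y=0$ shows that, whenever $S$ has a feasible weight,

$$(1-\alpha)U(S)\le h(S)\le\alpha W(S).\tag{3}$$

**Step 2: Monotonicity.**

**Lemma 4.2.** *A feasible weight stays feasible when a negative element $y$ is deleted or replaced by a larger negative one.*

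*Proof.* For deletion, apply Lemma 4.1 and the identity

$$(b_i-y)\Pi_{S\setminus\{b_i,y\}}=b_i\Pi_{S\setminus b_i}-y\Pi_{S\setminus y}.$$

After a replacement, each relevant polynomial is a convex combination of its original version and its version after deletion. □

**Lemma 4.3.** *Let $\tau$ be feasible for $C=S\setminus b_i$. Then $S$ has a feasible weight $\tau'$ of depth $i$ with $c_{\tau'}(\Pi_C)\le c_\tau(\Pi_C)$.*

*Proof.* We have $\langle\tau,\Pi_C\rangle\ge0$ by Lemma 4.1. If $i=1$, restrict $\tau$ to $(\xi_1,1)$. This does not increase $c_\tau(\Pi_C)$, and Lemma 4.1 gives feasibility.

If $i\ge2$, let $\tau'=\tau$ to the right of $\xi_{i-1}$ and $\tau'=0$ to the left of $\xi_i$. Choose its constant value on $I_{i-1}$ so that $\langle\tau',\Pi_C\rangle=\langle\tau,\Pi_C\rangle$. Then $(\tau'-\tau)\Pi_C$ has integral zero, is nonnegative to the left of $\xi_i$, and is nonpositive on $I_{i-1}$. In particular, $\tau'$ is a weight for $S$.

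For $l<i$, the function $1/(1+zb_l)$ decreases on $(-\infty,\xi_l)$. Hence

$$\langle\tau',\Pi_{C\setminus b_l}\rangle\ge\langle\tau,\Pi_{C\setminus b_l}\rangle\ge0.$$

Since $\Pi_{S\setminus b_l}=(b_i/b_l)\Pi_C+(1-b_i/b_l)\Pi_{C\setminus b_l}$, the constraints with $l<i$ hold. The constraint with $l=i$ holds by construction, and Lemma 4.1 gives the rest. □

Each operation in Proposition 4.1(i) increases $W$. By the two lemmas, it also preserves the existence of a feasible weight and, when one exists, does not increase $h$. When none exists, $h/W$ already has its largest value $\alpha$. This proves (i).

**Step 3: One weight serves all positive deletions.**

**Lemma 4.4.** *If $S$ has a feasible weight, then it has a feasible weight $\tau^*$ with $c_{\tau^*}(\Pi_{S\setminus b_i})\le h(S\setminus b_i)$ for every $i\le k$.*

*Proof.* We first construct candidate weights. For $1\le j\le k$, choose a nonzero step function $\tau_j$ on the $j+1$ intervals $I_{j-1},\dots,I_0,(0,1)$ that is orthogonal to $\Pi_{S\setminus b_1},\dots,\Pi_{S\setminus b_j}$. These polynomials span the products of $\Pi_{S\setminus\{b_1,\dots,b_j\}}$, which is positive on $(\xi_j,1)$, with polynomials of degree less than $j$. So $\tau_j$ has at least $j$ sign changes and must alternate. After scaling, it is a weight of some level $\alpha_j\in(0,1)$. Put $\tau_0=\mathbf 1_{(0,1)}$ and $\alpha_0=1$.

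Next we construct test polynomials. Fix $j\le i\le k$ and let $\mathcal J=\{1,\dots,j-1,i\}$. Choose a nonzero $p=\sum_{l\in\mathcal J}d_l\Pi_{S\setminus b_l}$ with integral zero over each of $I_1,\dots,I_{j-1}$. Then

$$\frac p{\Pi_S}=\sum_{l\in\mathcal J}\frac{d_l}{1+zb_l}=\frac{Q(z)}{\prod_{l\in\mathcal J}(1+zb_l)},\qquad\deg Q\le j-1.$$

The polynomial $Q$ has one zero in each of $I_1,\dots,I_{j-1}$, and no others. These zeros interlace the poles, so the $d_l$ are nonzero and have a common sign. Scale so that $d_i=1$. Then $p>0$ on $(\xi_1,1)$, and $p\,\Pi_S\ge0$ on $(\xi_i,\xi_j)$. Consequently, every weight $\tau$ of level $\alpha'$ and depth $i$ satisfies

$$\langle\tau,p\rangle\le\alpha'\int_{\xi_1}^1p-\int_{\xi_1}^0p,\quad\text{with equality if $\tau$ has depth $j$.}\tag{4}$$

Suppose a feasible weight of level $\alpha$ has depth $i$. Applying (4) with $j=i$ to this weight and to $\tau_i$ gives $\alpha_i\le\alpha$. In particular, $\alpha_k\le\alpha$.

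Now let $j$ be the first index with $\alpha_j\le\alpha$, and let $\tau^*$ be the convex combination of $\tau_{j-1}$ and $\tau_j$ of level $\alpha$. It is orthogonal to $\Pi_{S\setminus b_l}$ for $l<j$. Also $\langle\tau_{j-1},\Pi_{S\setminus b_j}\rangle\ge0$, trivially if $j=1$ and by Lemma 4.1 otherwise. Another use of that lemma shows that $\tau^*$ is feasible.

If $S\setminus b_i$ has no feasible weight, the desired inequality is just feasibility of $\tau^*$. Otherwise, take any feasible $\tau$ for $S\setminus b_i$ and the corresponding $\tau'$ from Lemma 4.3. Then $\alpha_i\le\alpha$, so $i\ge j$, and (4) gives

$$\langle\tau',\Pi_{S\setminus b_i}\rangle\le\langle\tau',p\rangle\le\langle\tau^*,p\rangle=\langle\tau^*,\Pi_{S\setminus b_i}\rangle.$$

Thus $c_{\tau^*}\le c_{\tau'}\le c_\tau$ at $\Pi_{S\setminus b_i}$. Take the infimum over $\tau$. □

**Step 4: Rejected samples have feasible weights.**

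**Lemma 4.5.** *If $K(S)\le\alpha$, then $S$ has a feasible weight.*

*Proof.* Here $k\ge1$, since $K(S)<1$. Let $n=|S|$ and $R(z)=z(1-z)\Pi_S(z)$, which has $n+2$ simple real zeros. Let $\tau$ start from zero at $-\infty$ and jump by $1/R'(\zeta)$ at each zero $\zeta$.

We have $\sum_\zeta P(\zeta)/R'(\zeta)=0$ whenever $\deg P\le n$. So $\tau$ has compact support and is orthogonal to all polynomials of degree less than $n$. It therefore alternates in sign over its $n+1$ intervals.

To identify its values, expand in partial fractions:

$$\mathbb Ee^{-zT_S}=\frac1{(1-z)\Pi_S(z)}=\sum_{y\in S\cup\{-1\}}\frac{a_y}{1+zy}.$$

Inverting gives $1-K(S)=\sum_{y>0}a_y$, and taking residues gives $1/R'(\xi_i)=-a_{b_i}$. Hence $\tau=K(S)-1$ on $I_0$ and $\tau=K(S)$ on $(0,1)$. Thus $\tau R\ge0$, so $\tau\Pi_S\le0$ outside $[0,1]$. Orthogonality now yields

$$\int_{-\infty}^1\tau\,\Pi_{S\setminus b_i}=-\int_1^\infty\tau\,\Pi_{S\setminus b_i}\ge0.$$

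Restrict $\tau$ to $(-\infty,1)$ and add $\alpha-K(S)$ on $(\xi_1,1)$. The result is feasible. □

*Proof of Proposition 4.1(ii).* The first claim follows from (3). Take $\tau^*$ from Lemma 4.4. For negative $y$, Lemma 4.2 gives $h(S\setminus y)\le c_{\tau^*}(\Pi_{S\setminus y})$. Since $\Pi_S$ vanishes at $\xi_1,\dots,\xi_k$, (2) yields

$$\sum_yy\,h(S\setminus y)\ge c_{\tau^*}(\Pi_S')=1-\alpha.$$

For the last claim, (2) gives $\int_{I_l}\sum_y\Pi_{S\setminus y}=(n+1)\int_{I_l}\Pi_S$ for each $l\ge0$. For negative $y$, the ratio $\Pi_{S\setminus y}/\Pi_S$ lies in $(0,1)$ on the negative axis. Hence each $I_l$ with $l\ge1$ contributes nonnegatively to $\sum_ic_{\tau^*}(\Pi_{S\setminus b_i})$, and

$$\sum_ih(S\setminus b_i)\ge(1-\alpha)\sum_i\int_{I_0}\Pi_{S\setminus b_i}.$$

For negative $y$, (3) gives $h(S\setminus y)\ge(1-\alpha)\int_{I_0}\Pi_{S\setminus y}$. Adding these inequalities proves the claim. □

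## 5 Proof of the one-sided repair

The case $n=N$ of Theorem 3.2 is trivial, since $\bar X=m$. Assume $2\le n<N$ and put

$$r=N-n,\qquad u=\frac{n+1}{2N}\le\frac12.$$

From now on, $S$ and $C$ are subsets of the population of sizes $n$ and $n-1$. We abbreviate $s=s(S)$, $V=V(S)$ and $U=U(S)$. The unsampled values of $1+y$ sum to $r-s$, so $r-s\ge0$.

**Step 1: Functions of mean zero.** For any function $H$ on $(n-1)$-subsets, define

$$\mathcal LH(S)=\frac1N\sum_{y\in S}(ry+s)\,H(S\setminus y).$$

Then $\mathbb E\,\mathcal LH(S)=0$, because $\sum_{y\notin C}\{(r+1)y+s(C)\}=0$ for each $C$.

If $K(S)\le\alpha$ and $s\ge0$, Proposition 4.1 gives the first inequality below. The second holds for every $S$, since (2) gives $N\mathcal LW(S)=(r-s)\Pi_S(1)-r+(n+1)sW(S)$.

$$\mathcal Lh(S)\ge(1-\alpha)\Big(\frac rN+2u\,sU\Big),\qquad \mathcal LW(S)\ge-\frac rN+2u\,sW(S).\tag{5}$$

**Step 2: A finite-population version of $W$.**

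**Lemma 5.1.** *There are a constant $\lambda$ and exchangeable nonnegative variables $A_1,\dots,A_{n-1}$, with mean $a$, such that*

$$W_N(C)=\lambda\int_0^1\Pi_C(z)M_C(z)\,dz,\qquad M_C(z)=\mathbb E\exp\Big(z\sum_{y\in C}yA_y\Big),$$

*satisfies $\mathcal LW_N\ge-1$. Here the $A_j$ are assigned to the elements of $C$ in any order. Moreover,*

$$\lambda\Big(\frac rN+u\Big)\ge1,\qquad u\le a\le\frac{n^2}{2(n-1)(r+1)}.\tag{6}$$

*Proof.* For $t_0,t_1\ge0$ and any subset $B$ of the population, let

$$q_y=e^{-t_0-t_1(1+y)},\qquad F_B=\prod_{y\in B}(1-q_y)\prod_{y\notin B}q_y.$$

Define $W_N(C)=N\binom Nn\iint F_C\,dt_0\,dt_1$. Differentiation gives

$$\sum_{y\in S}(ry+s)F_{S\setminus y}=r\,\partial_{t_1}F_S-(r-s)\,\partial_{t_0}F_S.$$

The integral of the right side is at least $-r\int_0^\infty e^{-rt}(1-e^{-t})^n\,dt=-1/\binom Nn$. This proves $\mathcal LW_N\ge-1$.

Substitute $t_0=\rho(1-z)$ and $t_1=\rho z$, with Jacobian $\rho$. Since the population values sum to zero,

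$$F_C=e^{-N\rho}\prod_{y\in C}\big(e^{\rho(1+zy)}-1\big)=e^{-N\rho}\,\Pi_C(z)\prod_{y\in C}\int_0^\rho e^{(1+zy)A}\,dA.$$

This is the stated representation, with $(\rho,A_1,\dots,A_{n-1})$ having density proportional to $\rho e^{-N\rho}\prod_je^{A_j}\mathbf 1\{0<A_j<\rho\}$.

In the rest of this proof, sums and products over $l$ run from $0$ to $n-1$. A beta integral, differentiated in $N$, gives

$$\phi(v):=\int_0^\infty\rho e^{-N\rho}\Big(\frac{e^{v\rho}-1}v\Big)^{n-1}d\rho=\frac{(n-1)!}{\prod_l(N-lv)}\sum_l\frac1{N-lv}.$$

We have $\lambda=N\binom Nn\phi(1)$ and $(n-1)a=\phi'(1)/\phi(1)$. That is,

$$\lambda=\frac Nn\sum_l\frac1{N-l},\qquad (n-1)a=\sum_l\frac l{N-l}+\frac{\sum_ll/(N-l)^2}{\sum_l1/(N-l)}.$$

Jensen's inequality gives the bound on $\lambda$, since $r/N+u=1-(n-1)/(2N)$. The two terms of $(n-1)a$ are at least $n(n-1)/(2N)$ and $(n-1)/(2N)$, so $a\ge u$.

For the upper bound, put $\pi_l=(r+1)/(N-l)\le1$ and $P=\sum_l\pi_l$. Then

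$$\sum_l(n-1-l)\pi_l\ge\sum_{l<l'}\pi_l\pi_{l'}\ge\frac{P(P-1)}2.$$

It follows that

$$(r+1)(n-1)a\le\Big(1+\frac1P\Big)\sum_ll\pi_l\le\frac{(P+1)(2n-1-P)}2\le\frac{n^2}2.\qquad\square$$

Since $e^x\ge1+x$, the lemma also gives

$$W_N(C)\ge\lambda W(C)+\lambda a\,s(C)\int_0^1z\,\Pi_C(z)\,dz.\tag{7}$$

**Step 3: Combining the two functions.**

**Lemma 5.2.** *Let $\beta,c>0$ and $\varepsilon\ge0$. Define*

$$H(C)=\begin{cases}\beta W_N(C),&s(C)<0,\\ \min\{\beta W_N(C),\ c\,h(C)+c\,\varepsilon W(C)\},&s(C)\ge0.\end{cases}$$

*Then $\mathcal LH\ge-\beta$ on every sample.*

*Proof.* We use a rearrangement argument, as in the SymPol proofs [11, 9]. Fix $S$ and let

$$\theta_y=\frac{H(S\setminus y)}{\beta W_N(S\setminus y)}\in[0,1].$$

It suffices to show that $\theta_y\ge\theta_{y'}$ whenever $ry+s\ge0>ry'+s$. A number $\theta\in[0,1]$ separating the two groups then gives $\mathcal LH\ge\theta\beta\mathcal LW_N\ge-\beta$.

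Let $C=S\setminus y$ and $C'=S\setminus y'$. If $s(C)<0$, then $\theta_y=1$. This always happens when $s<0$, so we may assume $s\ge0$ and $s(C)\ge0$. Then $y'<0$, and $C'$ arises from $C$ by raising $y'$ to $y$. By Proposition 4.1(i), $h/W$ does not increase from $C$ to $C'$.

It remains to see that $W_N/W$ does not decrease. The function $M_C$ is convex and satisfies $M_C\ge1=M_C(0)$ on $[0,1]$, so it is nondecreasing there. So is $\Pi_{C'}/\Pi_C$, and $M_{C'}\ge M_C$. Chebyshev's integral inequality gives

$$\frac{\int\Pi_{C'}M_{C'}}{\int\Pi_{C'}}\ge\frac{\int\Pi_{C'}M_C}{\int\Pi_{C'}}\ge\frac{\int\Pi_CM_C}{\int\Pi_C}.\qquad\square$$

**Step 4: A criterion for validity.** Put $w=w(S)=\sum_{y\in S}(y-s)_+$.

**Lemma 5.3.** *Let $\alpha\le\beta<1$. Suppose that every sample in a family $\mathcal R$ satisfies $K(S)\le\alpha$, $s\ge0$ and*

$$(1-\alpha)sU+\Big\{(\beta-\alpha)s-\frac{\beta n^2w}{2(n^2-1)}\Big\}W(S)\ge\frac{1-\beta}2.\tag{8}$$

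*Then $\mathsf P(S\in\mathcal R)\le\beta$.*

*Proof.* Use Lemma 5.2 with $c=\lambda$ and $\varepsilon=\beta-\alpha$. Put $J=\lambda(h+\varepsilon W)\le\lambda\beta W$. By (7), $H(C)=J(C)$ when $s(C)\ge0$.

Fix $S\in\mathcal R$. If $C=S\setminus y$ has $s(C)<0$, then $y>s$, and (7) gives

$$J(C)-H(C)\le\lambda\beta a(y-s)\int_0^1z\,\Pi_C.$$

Here $0<ry+s\le(r+1)y$ and $y\int_0^1z\Pi_C\le W(S)$. Combining (5), (6) and (8),

$$\mathcal LH(S)\ge\mathcal LJ(S)-\frac{\lambda\beta n^2wW(S)}{2(n-1)N}\ge\lambda(1-\beta)\Big(\frac rN+u\Big)\ge1-\beta.$$

Thus $\mathbf 1_{\mathcal R}\le\beta+\mathcal LH$ on every sample. Take expectations. □

**Step 5: Bounding $U$.** The function $\{x+\log(1-x)\}/x^2=-\int_0^1t(1-tx)^{-1}dt$ decreases on $x<1$. So for any finite set $B$ of reals, any positive $v\ge\max B$, and $0\le x<1$,

$$\Pi_B(-x/v)\ge\exp\Big\{-\frac{s(B)}vx+\frac{V(B)}{v^2}\big(x+\log(1-x)\big)\Big\}.\tag{9}$$

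Suppose $s>0$, and take $B=S$, $v=\max(s,b_1)$ and $\omega=1-s/v$. Factor $1-x$ out of the right side, use $e^t\ge1+t$ on what remains, and integrate. This gives

$$2sU\ge(1-\omega)\Big\{1+\frac\omega3-\frac{V/v^2-1}6\Big\}.\tag{10}$$

*Proof of Theorem 3.2.* The inequality $m<\bar X-\hat\sigma/\sqrt n$ is equivalent to $s>\sqrt V$. It implies $w=\omega=0$, and then $sU\ge1/2$ by (10). So (8) holds with $\beta=\alpha$. □

## 6 Proofs for the unmodified bounds

For $n=1$, both remaining upper bounds follow from Markov's inequality. For $n=N$ we have $s=0$, and part (a) of the next lemma rules out rejection. We therefore keep the assumption $2\le n<N$ when applying Section 5. The lemma is proved in Section 6.1.

**Lemma 6.1.** *Suppose $K(S)\le\alpha\le1/20$. Let $d=\alpha/(1-(e+1)\alpha)\le5\alpha/4$.*

*(a) We have $s>1$ and $V\le(1+5\alpha)s^2$. As $\alpha\to0$, the constant $5$ may be replaced by $2+o(1)$, uniformly in $S$.*

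*(b) If $w>0$, then $n^2w/(n^2-1)\le ds$ and $sW(S)\ge c_0\alpha^{-2}$, for an absolute constant $c_0>0$.*

*(c) We have $2sU\ge1-4\alpha/3$.*

Throughout, let $p=\mathsf P(K(S)<\alpha)$.

**Step 1: Bounds that hold for all $n$ and $N$.**

*Proof of Theorem 3.3.* Let $\beta=\alpha/(1-2\alpha+2\alpha^2)$, so that

$$\frac\beta{1-\beta}=\frac\alpha{(1-\alpha)(1-2\alpha)}.\tag{11}$$

On a rejected sample, the expression in braces in (8) is at least $s(\beta-\alpha-\beta d/2)\ge0$. Since $\alpha W(S)\ge(1-\alpha)U$, the left side of (8) is at least

$$\frac\beta\alpha\Big(1-\frac d2\Big)(1-\alpha)sU\ge\frac{\beta(1-\alpha)}{2\alpha}\Big(1-\frac{5\alpha}8\Big)\Big(1-\frac{4\alpha}3\Big)\ge\frac{1-\beta}2.$$

Lemma 5.3 gives $p\le\beta$.

For the expansion, take $\beta=\alpha+\alpha^2/2+A\alpha^3$ with $A=3+1/c_0$, and let $\alpha$ be small.

*Case 1: $w=0$.* By (10) and Lemma 6.1(a), $2sU\ge1-(1/3+o(1))\alpha$. The left side of (8) is at least $(\beta/\alpha)(1-\alpha)sU\ge(1-\alpha)/2$.

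*Case 2: $w>0$.* For small $\alpha$, we have $\beta d/2\le\alpha^2/2+3\alpha^3$. By Lemma 6.1(b) and (c), the left side of (8) is at least

$$\frac{1-\alpha}2-\frac{2\alpha}3+(A-3)c_0\alpha\ge\frac{1-\alpha}2.$$

So (8) holds in both cases, and $p\le\beta$. The lower bound from Section 3.3 has the same first two terms. □

**Step 2: A bound for small sampling fractions.** From now on $\alpha\le1/40$. Put

$$\Delta=\frac rN+\frac{29}{30}u\ge1-\frac{31}{30}u.$$

By (5) and Lemma 6.1(c),

$$\mathcal Lh\ge(1-\alpha)\Delta\quad\text{on rejected samples.}\tag{12}$$

We claim that $\mathcal Lh\ge-\alpha$ on all samples. Proposition 4.1(i) and (2) give

$$\sum_yy\,h(S\setminus y)\ge\frac{h(S)}{W(S)}\big(\Pi_S(1)-1\big)\ge-\alpha.$$

This proves the claim when $s\ge0$. When $s<0$, (2) and the AM–GM inequality also give

$$|s|\sum_yh(S\setminus y)\le\alpha(n+1)|s|\int_0^1(1+zs/n)^n\,dz\le\alpha n,$$

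and the claim follows from $r+n=N$.

Taking expectations yields $p(1-\alpha)\Delta\le(1-p)\alpha$. Together with (11), this shows that for every population

$$\frac p{1-p}\le\frac\alpha{1-\alpha}\cdot\frac1{1-\delta},\qquad\delta=\min\Big\{\frac1{20},\frac{31}{30}u\Big\}.\tag{13}$$

**Step 3: A conservative endpoint.**

**Lemma 6.2.** *If $\alpha\le1/40$ and every $y_j\le1$, then*

$$\frac p{1-p}\le\frac\alpha{1-\alpha}\cdot\frac1{1+1.16u}.$$

*Proof.* Let $S$ be rejected. Since $\Pi_S(z)\le e^{sz}$ on $[0,1]$,

$$e^s-1\ge sW(S)\ge\frac{1-\alpha}\alpha sU\ge39\cdot\frac{29}{60}=18.85.$$

Hence $s\ge2.98$. Every $C=S\setminus y$ has $s(C)\ge s-1\ge0.66s$ and $W(C)\ge W(S)/2$, so $s(C)W(C)\ge6$.

Give $z$ the density $\Pi_C/W(C)$ on $[0,1]$. The density of $s(C)z$ at $t$ is at most $e^t/6$, so its mean is at least

$$\int_0^{\log7}\frac{7-e^t}6\,dt=\frac{7\log7-6}6>1.27.$$

By (6) and (7), $W_N(C)\ge\lambda(1+1.27u)W(C)$. Since $r/N+u\ge1/2$, (6) also gives $\lambda\Delta\ge1-u/15$. As $u\le1/2$,

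$$\Delta W_N(C)\ge(1-u/15)(1+1.27u)W(C)\ge(1+1.16u)W(C).$$

Apply Lemma 5.2 with $\beta=\alpha/(1+1.16u)$, $c=1/\Delta$ and $\varepsilon=0$. The last display shows that $H(C)=h(C)/\Delta$ whenever $C$ is contained in a rejected sample. By (12), $\mathcal LH\ge1-\alpha$ on rejected samples, while $\mathcal LH\ge-\beta$ elsewhere. Taking expectations gives $p(1-\alpha)\le(1-p)\beta$. □

**Step 4: Adding the two errors.**

*Proof of Theorem 3.1.* By the symmetry $x\mapsto1-x$, we may assume $0<m\le1/2$. Let $p_1$ and $p_2$ be the error probabilities of the lower and upper endpoints.

The upper endpoint uses the population $1-x_j$, whose $y$-values are $(m-x_j)/(1-m)\le1$. So Lemma 6.2 applies to $p_2$, and (13) applies to $p_1$. Since $1.16u\ge10\delta/9$ and $\delta\le1/20$,

$$\frac{p_1}{1-p_1}+\frac{p_2}{1-p_2}\le\frac\alpha{1-\alpha}\Big(\frac1{1-\delta}+\frac1{1+10\delta/9}\Big)\le\frac{2\alpha}{1-\alpha}.$$

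The map $t\mapsto t/(1-t)$ is increasing and convex, so $p_1+p_2\le2\alpha$. □

### 6.1 Proof of the auxiliary lemma

Linear combinations of independent exponential variables have log-concave densities. We use three standard facts about a variable $T$ with such a density.

- **(F1)** Its distribution function is log-concave [7].
- **(F2)** We have $\mathsf P(T\le\mathbb ET)\ge1/e$, and $\mathrm{sd}(T)\le C_1\mathbb E|T-\mathbb ET|$ for an absolute constant $C_1$ [7].
- **(F3)** Given $T>0$, the variable $T$ has increasing failure rate. It is therefore smaller in convex order than an exponential variable with the same mean [2].

Write $T_+$ and $T_-$ for the positive and negative parts.

*Proof of Lemma 6.1.* (a) Let $T$ be $T_S$ minus its $\alpha$-quantile. That quantile is nonnegative, so $\mathbb ET\le s-1$. Also $\operatorname{Var}T=V+1$.

By (F1), there is $\gamma>0$ with $\mathsf P(T\le t)\le\alpha e^{\gamma t}$ for all $t$. Integrating gives

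$$\mathbb ET_-\le\frac\alpha\gamma,\qquad\mathbb ET_+\ge\frac{\log(1/\alpha)-1+\alpha}\gamma.$$

Thus $\mathbb ET_-\le\eta\,\mathbb ET_+$, where $\eta=\alpha/(\log(1/\alpha)-1+\alpha)\le\alpha/2$. In particular $\mathbb ET>0$, so $s>1$.

Applying (F3) to $T$ and to $-T$ gives $\mathbb ET^2\le2(\mathbb ET_+)^2/(1-\alpha)+2(\mathbb ET_-)^2/\alpha$. Hence

$$1+\frac V{s^2}\le\frac{\mathbb ET^2}{(\mathbb ET)^2}\le\frac{2/(1-\alpha)+2\eta^2/\alpha}{(1-\eta)^2}\le\frac{2/(1-\alpha)+\alpha/2}{1-\alpha}\le2+5\alpha.$$

Since $\eta=o(\alpha)$, the third expression is $2+(2+o(1))\alpha$.

(b) Because $V<2s^2$, only $b=b_1$ exceeds $s$. With $C=S\setminus b$, we have $w=-s(C)\le n-1$. Hence $n^2w/(n^2-1)\le w+1$.

The variable $T_C$ has mean $-(w+1)$. Let $\ell=\mathbb E(T_C)_-/b$, so that $w+1\le\ell b$. By (F3) and (F2),

$$\alpha\ge K(S)=\mathbb E\big[1-e^{-(T_C)_-/b}\big]\ge\frac\ell{1+\ell/\mathsf P(T_C<0)}\ge\frac\ell{1+e\ell}.$$

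So $\ell\le\alpha/(1-e\alpha)$. Since $s=b-w\ge(1-\ell)b$, we get $(w+1)/s\le\ell/(1-\ell)\le d$.

Next let $v=\max\{\mathrm{sd}(T_C),w\}\ge1$. As $T_C$ has negative mean, $\mathbb E|T_C-\mathbb ET_C|\le2\ell b$. By (F2), $v\le C_2\alpha b$ for an absolute constant $C_2$. Applying (9) to $B=\{-y:y\in C\}$ gives $\Pi_C(z)\ge1-zv$ on $[0,1/v]$. Therefore

$$sW(S)\ge sb\int_0^{1/v}z(1-zv)\,dz=\frac{sb}{6v^2}\ge c_0\alpha^{-2}.$$

(c) In (10) we have $\omega\le w/s\le d\le1/16$ and $V/v^2\le(1+5\alpha)(1-\omega)^2$. Hence

$$2sU\ge1-\frac\omega3-\frac{5\omega^2}6-\frac{5\alpha}6\ge1-\frac{2\omega}5-\frac{5\alpha}6\ge1-\frac{4\alpha}3.\qquad\square$$

## 7 Discussion

Gaffke's two-sided interval can be applied unchanged to a simple random sample at confidence 95% or higher. For a one-sided bound, one can either keep a distance of one standard error from the sample mean or lower the nominal error by a term of order $\alpha^2$.

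The interval does not include the finite-population factor $\sqrt{1-n/N}$. When $n/N$ stays bounded away from zero, an interval that attains this factor, such as that of [8], is asymptotically shorter.

We have not optimized the 95% threshold; for binary populations, 50% suffices [10]. We also do not know whether $\Psi(\alpha)=-\log(1-\alpha)$ exactly for small $\alpha$. Our arguments do not settle Mathis's separate question [9] about applying $K_n$ to sequential e-values.
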